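\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\Th}{\mathcal{T}_h}
\newcommand{\D}{\mathcal{D}}
\newcommand{\n}{\mathbf{n}}

\title{Sharp Coefficient-Independent Bounds for Nonoverlapping Schwarz
Preconditioners for a Discontinuous Galerkin Method in Two Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two level nonoverlapping additive Schwarz methods for the weighted
interior penalty discretization, with linear elements and a fixed admissible
penalty parameter, of a diffusion problem in two dimensions. The scalar
coefficient may take any positive value on each triangle. We construct
subdomains with at most $m$ triangles, and a coarse space with on average at most
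$q$ functions per subdomain, such that the condition number is $O(1+m/q^2)$
uniformly in the coefficient. Here $q$ is any number above an absolute constant.
The subdomains depend on the coefficient and need not be connected or shape
regular. Each coarse function is supported in one subdomain, and no eigenvalue
problem is solved. On a uniform mesh of a square with at least $64m$ triangles, we
prove that no choice of nonoverlapping subdomains and coarse space of these sizes
has a better worst case order.
\end{abstract}

\section{Introduction}
The permeability of a porous rock can change by many orders of magnitude between
neighboring mesh cells, and the permeable cells may form inclusions and channels
of almost any shape. A domain decomposition method for such a problem should have
small local problems, a small coarse problem, and a condition number that does not
depend on the coefficient $\alpha$. In this paper we determine how far these three
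requirements can be met together by nonoverlapping additive Schwarz methods for a
discontinuous Galerkin (DG) discretization in two dimensions.

Graham, Lechner and Scheichl \cite{GLS} analyzed multiscale coarse spaces in terms
of coefficient dependent indicators, and Dryja and Sarkis \cite{DS} obtained
bounds that involve only the contrast in the boundary layers of the subdomains.
Our starting point is the work of Ma, Bj{\o}rstad, Rahman and Xu \cite{MBRX} on
the DG formulation of \cite{CYZ}. With three coarse functions per coarse triangle,
and with the normalization $\alpha\ge1$, their bound for the nonoverlapping method
\cite[Theorem 3.1]{MBRX} is
\begin{equation}\label{eq:old}
\kappa(T)\lesssim \eta\,\gamma(1)\max_{e\in\Gamma}W_e\,\frac Hh
+\max\big(\gamma(\alpha),\eta\beta(\alpha)\big).
\end{equation}
Here $\eta$ is the penalty parameter, $\Gamma$ is the set of fine edges on the
coarse interfaces, and $W_e$ is the harmonic mean of $\alpha$ across $e$. The
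indicators $\gamma$ and $\beta$ measure the energy and the jumps of the coarse
basis, and they are bounded in \cite{MBRX} under assumptions on the highly
conducting set. The bound grows with the contrast once that set crosses an
interface. The authors ask whether the dependence on $W_e$ can be removed.

The usual remedy is a spectral coarse space \cite{GE,SDHNPS}. DG versions were
given by Eikeland, Marcinkowski and Rahman \cite{EMR}, whose setting is the
closest to ours, by Bastian et al.\ \cite{BSSS}, and by Fabien, Liu and Sarkis
\cite{FLS}. These methods work on a given partition and control the condition
number through a threshold, but the number of selected eigenfunctions depends on
the coefficient. For conforming and Crouzeix--Raviart elements and two-valued
coefficients, Liang, Ma, Wu and Xu \cite{LMWX} recently proved a contrast
independent polylogarithmic bound without eigenvalue problems. Their local
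problems are posed on whole connected groups of coarse cells, whose size is not
bounded. Partitions and aggregates that follow the matrix entries were used in
\cite{SV,VSS}. Weight independent bounds are known for the combinatorial
preconditioners of \cite{BGHNT,KM}, which replace a graph Laplacian by that of a
simpler graph.

We bound the size of the local problems, the coarse dimension and the condition
number at the same time, for every positive scalar coefficient that is constant on
each fine triangle. Let the mesh have $n$ triangles, and let $q\ge q_0$, where
$q_0$ is an absolute constant. We construct $O(1+n/m)$ nonoverlapping subdomains
with at most $m$ triangles each, and a coarse space of dimension at most $qn/m$,
such that
\begin{equation}\label{eq:new}
\kappa(T)\lesssim\eta\Big(1+\frac m{q^2}\Big)
=\eta\Big(1+\frac{H^2}{q^2h^2}\Big),\qquad \frac Hh:=\sqrt m
\end{equation}
(Theorem \ref{thm:main}). Neither $W_e$ nor any indicator appears. In particular,
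$O(1)$ coarse functions per subdomain on average give $\kappa(T)\lesssim\eta(H/h)^2$,
and $O(\sqrt{H/h})$ functions give $\kappa(T)\lesssim\eta H/h$. The subdomains are
adapted to $\alpha$ and may be thin or disconnected, so that $H/h$ refers to their
number of triangles and not to their diameter. To our knowledge, no coefficient
independent bound for arbitrary coefficients was known for nonoverlapping
subdomains of this size with $o(H/h)$ coarse functions per subdomain.

We also prove two lower bounds, on a uniform mesh of a square with $n\ge64m$
(Theorem \ref{thm:lower}). First, some two-valued coefficient forces
$\kappa(T)\gtrsim1+m/q^2$ for all partitions and all coarse spaces of the above
sizes. Hence \eqref{eq:new} is sharp for fixed $\eta$. Second, a partition chosen
without regard to $\alpha$ admits no contrast independent bound unless
$q\gtrsim H/h$. Thus, with a coarse dimension of the order used in \cite{MBRX},
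the dependence on $W_e$ can be removed, but only by adapting the subdomains. On
the geometric partition of \cite{MBRX}, our coarse space still removes all the
indicators from \eqref{eq:old} (Corollary \ref{cor:fixed}).

The construction borrows several ideas from graph algorithms. These are the use of
resistances as lengths and the growth of cones until their boundary is light
\cite{EEST}, packings by balls of equal cardinality \cite{CDG}, recursive planar
divisions \cite{LT,Fre}, and separators made of few shortest paths \cite{Tho,MP}.
The step that avoids the logarithmic loss usual in region growing is Lemma
\ref{lem:cone}. The coarse functions are local solutions whose data form a
partition of unity on the interface, in the spirit of \cite{DKW}.

Section 2 describes the discrete problem. In Section 3 we define the method,
reduce its analysis to one interface inequality, and construct the subdomains.
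The lower bounds are proved in Section 4.

\section{Problem Setting}
Let $\Omega\subset\mathbb R^2$ be a bounded connected polygonal domain, and
consider
\[
-\nabla\cdot(\alpha\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega .
\]
Let $\Th$ be a conforming shape regular triangulation with $n$ triangles. We
assume only that $\alpha$ equals a constant $\alpha_\tau>0$ on each $\tau\in\Th$.
The notation $A\lesssim B$ means $A\le CB$, where $C$ depends at most on the shape
regularity, and $A\approx B$ means $A\lesssim B\lesssim A$. The cardinality of a
set $X$ is $|X|$.

Let $V^h$ be the space of discontinuous piecewise linear functions. An edge $e$
has length $h_e$, and $\mathcal E_I$ is the set of interior edges. If
$e\in\mathcal E_I$ is shared by $\tau_+$ and $\tau_-$, with outer normals
$\n_\pm$, we set
\[
W_e=\frac{2\alpha_+\alpha_-}{\alpha_++\alpha_-},\qquad
[v]=v_+\n_++v_-\n_-,\qquad
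\{\alpha\nabla v\}=\frac{W_e}2(\nabla v_++\nabla v_-).
\]
On a boundary edge of $\tau$ we set $W_e=\alpha_\tau$, $[v]=v\n$ and
$\{\alpha\nabla v\}=\alpha_\tau\nabla v$. The discrete problem of \cite{CYZ,MBRX}
is to find $u_h\in V^h$ with $a(u_h,v)=\int_\Omega fv\,dx$ for all $v\in V^h$,
where
\begin{equation}\label{eq:a}
\begin{split}
a(u,v)={}&\sum_\tau\int_\tau\alpha\nabla u\cdot\nabla v\,dx
-\sum_e\int_e\big(\{\alpha\nabla u\}\cdot[v]+\{\alpha\nabla v\}\cdot[u]\big)ds\\
&+\eta\sum_e\frac{W_e}{h_e}\int_e[u]\cdot[v]\,ds .
\end{split}
\end{equation}
For $v\in V^h$ and $\xi\in\mathbb R^{\Th}$ we define
\[
\|v\|^2=\sum_\tau\alpha_\tau\|\nabla v\|_{0,\tau}^2
+\eta\sum_e\frac{W_e}{h_e}\|[v]\|_{0,e}^2,\qquad
\D(\xi)=\sum_{e\in\mathcal E_I}W_e(\xi_+-\xi_-)^2 .
\]
Let $\bar v\in\mathbb R^{\Th}$ be the vector of the element averages of $v$. For
an edge $e$ of $\tau$, the definition of $W_e$ and scaling give
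\begin{equation}\label{eq:local}
W_e\le2\alpha_\tau,\qquad
h_e\|\nabla v|_\tau\|_{0,e}^2+h_e^{-1}\|v|_\tau-\bar v_\tau\|_{0,e}^2
\lesssim\|\nabla v\|_{0,\tau}^2 .
\end{equation}
The next lemma is standard, cf.\ \cite{CYZ}.

\begin{lem}\label{lem:coer}
There is $\eta_0\ge1$, depending only on the shape regularity, such that for all
$\eta\ge\eta_0$ and $v\in V^h$,
\[
\tfrac12\|v\|^2\le a(v,v)\le\tfrac32\|v\|^2,\qquad \D(\bar v)\lesssim a(v,v).
\]
\end{lem}
\begin{proof}
By \eqref{eq:local},
$\sum_eh_eW_e^{-1}\|\{\alpha\nabla v\}\|_{0,e}^2\lesssim\|v\|^2$. Hence for $u=v$
the middle sum in \eqref{eq:a} is at most $C\eta^{-1/2}\|v\|^2$ in modulus, which
gives the first claim. The second follows from \eqref{eq:local} and
\[
h_e(\bar v_+-\bar v_-)^2\le3\big(\|v_+-\bar v_+\|_{0,e}^2+\|[v]\|_{0,e}^2
+\|v_--\bar v_-\|_{0,e}^2\big).\qedhere
\]
\end{proof}
We assume $\eta\ge\eta_0$ from now on.

\section{The Schwarz method}
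Let $\Omega_1,\dots,\Omega_N$ be a partition of $\Th$ into nonempty sets of
triangles, called subdomains. The interface $\Gamma$ is the set of interior edges
whose two triangles lie in different subdomains. Let $\Gamma_i\subset\Gamma$
consist of the edges with one triangle in $\Omega_i$, and let $\n_i$ be the normal
pointing out of $\Omega_i$. The local spaces are
\[
V_i=\{v\in V^h:\ v=0\text{ outside }\Omega_i\},\qquad 1\le i\le N,
\]
and $V^h$ is their direct sum. Given a coarse space $V_0\subset V^h$, let $T_i$ be
the $a$-orthogonal projection onto $V_i$, $0\le i\le N$. The additive Schwarz
operator and its condition number are
\[
T=T_0+T_1+\dots+T_N,\qquad \kappa(T)=\lambda_{\max}(T)/\lambda_{\min}(T).
\]

We now define our coarse space. A \emph{segmentation} is a partition $\Sigma$ of
$\Gamma$ into sets $\sigma$, called segments, together with a choice of one of the
two triangles at each $e\in\Gamma$, denoted by $\tau_e$. A segment need not be a
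connected curve. We call $(i,\sigma)$ an \emph{incident pair} if
$\sigma\cap\Gamma_i\ne\emptyset$. For each such pair, let
$\phi_{i,\sigma}\in V_i$ solve
\begin{equation}\label{eq:phi}
a(\phi_{i,\sigma},v)=\sum_{e\in\sigma\cap\Gamma_i}W_e\int_e
\Big(\frac\eta{h_e}v-\frac12\nabla v\cdot\n_i\Big)ds\qquad\forall v\in V_i,
\end{equation}
where the traces are taken from $\Omega_i$. This is the local DG solution with the
weakly imposed data $1$ on $\sigma$ and $0$ on the rest of the boundary. We set
\begin{equation}\label{eq:V0}
V_0=\operatorname{span}\{\phi_{i,\sigma}:\ (i,\sigma)\text{ is an incident pair}\}.
\end{equation}

\subsection{Analysis}
For $v\in V^h$ and $1\le i\le N$, let $v_i$ be the component of $v$ in $V_i$, and
put
\[
b(v,w)=\sum_{i=1}^Na(v_i,w_i),\qquad
\omega=\max_{u\ne0}\min_{u_0\in V_0}\frac{b(u-u_0,u-u_0)}{a(u,u)} .
\]
A jump involves at most two subdomains, so $\|v\|^2\le2\sum_i\|v_i\|^2$. By Lemma
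\ref{lem:coer},
\begin{equation}\label{eq:ab}
a(v,v)\le6\,b(v,v),
\end{equation}
however many neighbors a subdomain has.

\begin{lem}\label{lem:omega}
For every partition and every subspace $V_0\subset V^h$, we have
$\omega\le\kappa(T)\le14+91\omega$.
\end{lem}
\begin{proof}
The standard identity for additive methods \cite[Chapter 2]{TW} reads
\[
a(T^{-1}u,u)=\min_{u_0\in V_0}\big\{a(u_0,u_0)+b(u-u_0,u-u_0)\big\}.
\]
By \eqref{eq:ab} and the Cauchy--Schwarz inequality, the expression in braces is
at least $a(u,u)/7$. Since $T$ is a sum of orthogonal projections, it follows that
$1\le\lambda_{\max}\le7$. Moreover, $a(u_0,u_0)\le2a(u,u)+12b(u-u_0,u-u_0)$, so
$\omega\le\lambda_{\min}^{-1}\le2+13\omega$.
\end{proof}

\noindent\textbf{Interface indicator.} Given a segmentation, let $\Lambda$ be the
least nonnegative number such that
\begin{equation}\label{eq:Lambda}
\sum_{\sigma\in\Sigma}\ \min_{c\in\mathbb R}\ \sum_{e\in\sigma}W_e(\xi_{\tau_e}-c)^2
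\le\Lambda\,\D(\xi)\qquad\forall\xi\in\mathbb R^{\Th}.
\end{equation}
Only one side of each interface edge enters the left hand side. This will allow us
to construct the subdomains one after another.

\begin{thm}\label{thm:abstract}
For every partition and every segmentation, the coarse space \eqref{eq:V0} gives
$\kappa(T)\lesssim\eta(1+\Lambda)$.
\end{thm}
\begin{proof}
Let $u\in V^h$, let $c_\sigma$ be the minimizers in \eqref{eq:Lambda} for
$\xi=\bar u$, and write $c_e=c_\sigma$ for $e\in\sigma$. Set
$u_0=\sum_{(i,\sigma)}c_\sigma\phi_{i,\sigma}$ and $w=u-u_0$. For $e\in\Gamma_i$,
let $u^o$ be the restriction of $u$ to the triangle at $e$ outside $\Omega_i$. For
$v\in V_i$, only the edges in $\Gamma_i$ contribute to $a(u-u_i,v)$, and
\[
a(u-u_i,v)=-\sum_{e\in\Gamma_i}W_e\int_e\Big(u^o\Big(\frac\eta{h_e}v
-\frac12\nabla v\cdot\n_i\Big)+\frac12v\,\nabla u^o\cdot\n_i\Big)ds .
\]
Together with \eqref{eq:phi}, this gives
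\[
a(w_i,v)=a(u,v)+\sum_{e\in\Gamma_i}W_e\int_e\Big((u^o-c_e)\Big(\frac\eta{h_e}v
-\frac12\nabla v\cdot\n_i\Big)+\frac12v\,\nabla u^o\cdot\n_i\Big)ds .
\]
We take $v=w_i$ and sum over $i$. By \eqref{eq:ab},
$a(u,w)^2\le6a(u,u)b(w,w)$. By \eqref{eq:local} and Lemma \ref{lem:coer},
\begin{gather*}
\sum_i\sum_{e\in\Gamma_i}W_e\Big(\frac\eta{h_e}\|w_i\|_{0,e}^2
+h_e\|\nabla w_i\|_{0,e}^2\Big)\lesssim b(w,w),\\
\sum_i\sum_{e\in\Gamma_i}W_eh_e\|\nabla u^o\|_{0,e}^2\lesssim a(u,u).
\end{gather*}
Since $\eta\ge1$, the Cauchy--Schwarz inequality yields
\[
b(w,w)\lesssim a(u,u)+\eta\sum_{e\in\Gamma}\frac{W_e}{h_e}
\big(\|u_+-c_e\|_{0,e}^2+\|u_--c_e\|_{0,e}^2\big).
\]
Finally, by \eqref{eq:local},
\[
\frac{W_e}{h_e}\|u_\pm-c_e\|_{0,e}^2\lesssim
\alpha_\pm\|\nabla u\|_{0,\tau_\pm}^2+W_e(\bar u_+-\bar u_-)^2
+W_e(\bar u_{\tau_e}-c_e)^2 .
\]
Summing over $e$ and using \eqref{eq:Lambda} and Lemma \ref{lem:coer}, we get
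$b(w,w)\lesssim\eta(1+\Lambda)a(u,u)$. Lemma \ref{lem:omega} completes the proof.
\end{proof}

We first apply this result to the partition used in \cite{MBRX}.

\begin{cor}\label{cor:fixed}
Let $\alpha\ge1$, and let the subdomains be the $N\ge2$ triangles of a coarse mesh
of size $H$ that is refined by $\Th$. Assume that both meshes are shape regular
and quasi-uniform, and take the interior coarse edges as segments. Then
$\dim V_0\le3N$ and
\[
\kappa(T)\le C\eta\max_{e\in\Gamma}W_e\,\frac Hh,
\]
where $C$ depends only on the shape regularity and the quasi-uniformity.
\end{cor}
\begin{proof}
Choose all the $\tau_e$ of a segment in the same coarse triangle $K$. Let $\xi$ be
piecewise constant, with mean value $c$ on $K$. The broken trace and Poincar\'e
inequalities of \cite{FK}, see \cite[Lemma 3.1]{MBRX}, state that
$\|\xi-c\|_{0,\partial K}^2\le CH\sum_e h^{-1}\|[\xi]\|_{0,e}^2$, where the sum is
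over the edges interior to $K$. Since $W_e\ge1$ for all edges, this gives
$\Lambda\le C\max_{e\in\Gamma}W_e\,H/h$, and Theorem \ref{thm:abstract} applies.
\end{proof}

\subsection{Subdomains adapted to the coefficient}
Let $G$ be the graph whose vertices are the triangles of $\Th$, with one edge for
each $e\in\mathcal E_I$, joining the two triangles at $e$. It is simple, connected
and planar, and its degrees are at most three. We give the edge $e$ the length
$1/W_e$. A set $X$ of vertices is identified with the subgraph it induces. We
write $d_X$ for the shortest path distance in this subgraph, and $\D_X$ for the
part of the sum $\D$ that belongs to its edges.

In this subsection $Q$ is a connected set of vertices, $d=d_Q$, and $k\ge1$ is an
integer. A \emph{$k$-ray} is a shortest path in $Q$, from a vertex $p$ to a vertex
$z$, such that
\[
|\{x\in Q:\ d(p,x)<d(p,z)\}|<k .
\]
We call $z$ its \emph{tip}. A single vertex is a $k$-ray. The first lemma encloses
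a ray in a small set whose boundary is well connected to the tip.

\begin{lem}\label{lem:cone}
Every $k$-ray $\pi$ with tip $z$ lies in a connected set $E\subset Q$ such that
$|E|\le k$ and
\[
\sum_{\substack{e=xx'\\ x\in E,\ x'\in Q\setminus E}}W_e\,d_E(x,z)\le27k .
\]
\end{lem}
\begin{proof}
Let $\pi$ start at $p$. For $y\in\pi$ put $\rho(y)=d(y,z)$, so that
$d(p,y)+\rho(y)=d(p,z)$. For $0\le\theta\le\frac12$ define
\[
E_\theta=\{x\in Q:\ d(x,y)\le\theta\rho(y)\text{ for some }y\in\pi\}.
\]
These sets contain $\pi$ and increase with $\theta$.

Let $x\in E_\theta\setminus\{z\}$, and let $y$ be as in the definition. Then
$\rho(y)>0$ and $d(p,x)\le d(p,y)+\rho(y)/2<d(p,z)$. Hence $|E_{1/2}|\le k$. By the
triangle inequality,
\begin{equation}\label{eq:rho}
\tfrac12\rho(y)\le d(x,z)\le\tfrac32\rho(y).
\end{equation}
A shortest path from $x$ to $y$, continued along $\pi$ to $z$, stays in
$E_\theta$. Thus $E_\theta$ is connected and
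$d_{E_\theta}(x,z)\le\frac32\rho(y)\le3d(x,z)$.

Now fix $x\in E_{1/2}\setminus\{z\}$ and an edge $e=xx'$ of $Q$. Let $\theta_x$ be
the least $\theta$ with $x\in E_\theta$, and choose $y\in\pi$ with
$d(x,y)\le\theta_x\rho(y)$. Then $d(x',y)\le\theta_x\rho(y)+1/W_e$. Therefore the
values of $\theta$ with $x\in E_\theta$ and $x'\notin E_\theta$ form a set of
measure at most $1/(W_e\rho(y))$.

Let $\Phi(\theta)$ be the sum in the statement for $E=E_\theta$. By
\eqref{eq:rho}, the pair $(x,x')$ contributes at most $3d(x,z)/\rho(y)\le9/2$ to
$\int_0^{1/2}\Phi\,d\theta$. There are at most $3k$ pairs, and $x=z$ contributes
nothing. So the integral is at most $27k/2$, and $\Phi(\theta)\le27k$ for some
$\theta$.
\end{proof}

Next we use planarity to find a region that is enclosed by few rays.

\begin{lem}\label{lem:region}
There is an absolute constant $C_0$ with the following property. Let $\mu\ge k$ be
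an integer and let $|Q|>3\mu$. Then there are a nonempty set $Y\subset Q$ with
$|Y|\le3\mu$, and a family of at most $C_0|Y|/\sqrt{\mu k}$ $k$-rays, such that
every vertex of $Y$ with a neighbor in $Q\setminus Y$ lies on one of these rays.
\end{lem}
\begin{proof}
Put $s=|Q|\ge4$. All constants in this proof are absolute.

\emph{Step 1: a forest made of rays.} For $p\in Q$, let $B(p)$ consist of $k$
vertices nearest to $p$, including $p$, with ties broken arbitrarily. A shortest
path from $p$ to a vertex of $B(p)$ lies in $B(p)$ and is a $k$-ray. Choose a
maximal set $S\subset Q$ such that the sets $B(p)$, $p\in S$, are disjoint, and let
$B$ be their union. Then $|S|\le s/k$.

We define a spanning forest $F$ of $Q$ with root set $S$. For $p\in S$, the parent
of $x\in B(p)\setminus\{p\}$ is the next vertex on a shortest path from $x$ to
$p$. The parent of $x\notin B$ is the next vertex on a shortest path from $x$ to
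$B$. If $x\notin B$, then $B(x)$ meets $B$ by maximality. Hence the forest path
from $x$ to $B$, which has length $d(x,B)$, is a $k$-ray. Consequently, the path
from any vertex to its root is covered by two $k$-rays.

\emph{Step 2: dividing the faces.} Add edges to $Q$ to obtain a simple plane
triangulation $\widehat Q$, with $3s-6$ edges and $2s-4$ faces. The added edges
play no role in distances. Let $\Delta$ be the planar dual of $\widehat Q$ with
the edges dual to $F$ removed. Its degrees are at most three, and it is connected
because $F$ has no cycle. Its cycle rank is
\[
\big(3s-6-(s-|S|)\big)-(2s-4)+1=|S|-1<s/k .
\]

We use two standard facts \cite{LT,Bod}. A planar graph with $v$ vertices has
treewidth $O(\sqrt v)$. A graph of treewidth $t$ has a set of at most $t+1$
vertices whose removal leaves components with at most half of the vertices each.
Now take a connected planar graph of cycle rank $c$. Repeatedly deleting vertices
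of degree one and suppressing vertices of degree two reduces it to a planar
multigraph with at most $\max(1,2c-2)$ vertices. Undoing these operations keeps
the treewidth at most the larger of two and that of the multigraph. So the graph
has a separating set as above of size $O(\sqrt{1+c})$.

Starting from $\Delta$, and as long as some component has more than $\mu$
vertices, we choose such a separating set in it and delete the edges that meet
this set. Each resulting component has at most half the previous size. Hence, for
fixed $j\ge0$, the treated components with sizes in $(2^j\mu,2^{j+1}\mu]$ are
disjoint. Their number is $t_j\le2s/(2^j\mu)\le2s/k$, and their cycle ranks add up
to at most $s/k$. By the Cauchy--Schwarz inequality, the total number of deleted
edges is
\[
\lesssim\sum_{j\ge0}\sqrt{t_j(t_j+s/k)}\lesssim\sum_{j\ge0}2^{-j/2}\frac s{\sqrt{\mu k}}
\lesssim\frac s{\sqrt{\mu k}} .
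\]
The final components contain $2s-4\ge s$ faces in total. By averaging, one of
them, $P$, satisfies
\[
|P|\le\mu,\qquad g\lesssim|P|/\sqrt{\mu k},
\]
where $g$ is the number of edges of $\Delta$ that leave $P$. Let $Y$ be the set of
vertices of the faces in $P$. Then $|Y|\le3\mu$. Also $|P|\le2|Y|$ by Euler's
formula, since these are faces of a simple plane graph on $Y$.

\emph{Step 3: the boundary of $Y$.} Let $\partial P$ be the set of edges of
$\widehat Q$ with exactly one adjacent face in $P$. Every vertex meets an even
number of edges of $\partial P$. Exactly $g$ edges of $\partial P$ are not in $F$.
We mark their endpoints.

A vertex $x\in Y$ with a neighbor outside $Y$ lies on a face in $P$ and on a face
not in $P$, and hence on $\partial P$. If $x$ is unmarked, it meets at least two
edges of $F\cap\partial P$, so one of its children lies on $\partial P$. Descending
in this way we reach a marked vertex. Thus $x$ lies on the path from a marked
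vertex to its root. By Step 1, these paths are covered by
$4g\lesssim|Y|/\sqrt{\mu k}$ rays.
\end{proof}

Combining the two lemmas, we can cut a piece out of $Q$ in such a way that its
boundary is controlled from the inside. Put $C_1=3(1+C_0)$.

\begin{lem}\label{lem:carve}
Let $\mu\ge k$ be an integer and let $|Q|>C_1\mu$. There is a nonempty set
$X\subset Q$ with $|X|\le C_1\mu$, and a partition of $X$ into at most
$28C_0|X|/\sqrt{\mu k}$ connected sets, called clusters, such that each cluster
$R$ has a vertex $x_R$ with
\begin{equation}\label{eq:cluster}
\sum_{\substack{e=xx'\\ x\in R,\ x'\in Q\setminus X}}W_e(\xi_x-\xi_{x_R})^2
\le3k\,\D_R(\xi)\qquad\forall\xi\in\mathbb R^{\Th}.
\end{equation}
\end{lem}
\begin{proof}
Take $Y$ and the rays $\pi_1,\dots,\pi_t$ from Lemma \ref{lem:region}. Let $Z$ be
the set of their tips, and let $E_1,\dots,E_t$ be the sets given by Lemma
\ref{lem:cone}. Put $X=Y\cup E_1\cup\dots\cup E_t$. Then
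\[
|X|\le3\mu+tk\le3\mu+3C_0\sqrt{\mu k}\le C_1\mu<|Q| .
\]
Every edge from $X$ to $Q\setminus X$ starts in some $E_j$ and leaves it. Since
$Q$ is connected, such an edge leaves every component of $X$. Hence every component
contains some $E_j$, and so meets $Z$. Define the load of $x\in X$ by
\[
\lambda(x)=d_X(x,Z)\sum_{e=xx',\ x'\in Q\setminus X}W_e .
\]
Since $d_X\le d_{E_j}$ on $E_j$, Lemma \ref{lem:cone} gives
$\sum_{x\in X}\lambda(x)\le27kt$.

Take a shortest path forest in $X$ with root set $Z$, and visit its nonroot
vertices, children before parents. If the current vertex $x$ and its still
attached descendants have total load at least $k$, detach them as a cluster $R$
with $x_R=x$. This happens at most $27t$ times. At the end, each root $z$ and its
attached descendants form a cluster with $x_R=z$. There are at most $28t$
clusters, as required.

In any cluster $R$, the vertex $x_R$ has at most three children, and the subtree
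of each has load less than $k$. Hence $\sum_{x\in R\setminus\{x_R\}}\lambda(x)\le3k$.
The forest path from $x\in R$ to $x_R$ lies in $R$ and has length at most
$d_X(x,Z)$. The Cauchy--Schwarz inequality along this path gives
$(\xi_x-\xi_{x_R})^2\le d_X(x,Z)\D_R(\xi)$. The terms with $x=x_R$ vanish in
\eqref{eq:cluster}, and summing the others proves the claim.
\end{proof}

\subsection{Upper bound for arbitrary coefficients}
We can now prove the main result.

\begin{thm}\label{thm:main}
There is an absolute constant $q_0\ge1$ with the following property. Let $\alpha$
be any positive coefficient that is constant on each triangle of $\Th$, and let
$1\le k\le m$ be integers. Then there are a partition into $N\le1+2n/m$
subdomains, each with at most $m$ triangles, and a segmentation with
$\Lambda\le3k$ and at most $q_0n/\sqrt{mk}$ incident pairs. Consequently, the
coarse space \eqref{eq:V0} satisfies
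\[
\dim V_0\le q_0\frac n{\sqrt{mk}},\qquad\kappa(T)\lesssim\eta k .
\]
In particular, for every $q\ge q_0$ one can achieve $\dim V_0\le qn/m$ and
$\kappa(T)\lesssim\eta(1+m/q^2)$.
\end{thm}
\begin{proof}
The bound on $\kappa(T)$ follows from Theorem \ref{thm:abstract}, and the last
statement is the case $k=\lceil q_0^2m/q^2\rceil$. It remains to construct the
partition and the segmentation. All constants below are absolute.

If $n\le m$, we take one subdomain. If $m<C_1$, we take any $\lceil n/m\rceil$
subdomains of size at most $m$, and make each interface edge a segment. Then
$\Lambda=0$, and there are at most $3n\le3C_1n/\sqrt{mk}$ incident pairs.
Otherwise put $\mu=\lfloor m/C_1\rfloor\approx m$. Replacing $k$ by
$\min(k,\mu)\approx k$, we may assume $k\le\mu$.

\emph{Step 1: removing pieces.} Starting from $G$, and as long as the remaining
graph has a component $Q$ with more than $m$ vertices, we remove from it the set
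$X$ given by Lemma \ref{lem:carve}. The removed sets are disjoint, so the total
number $J$ of clusters satisfies
\begin{equation}\label{eq:J}
J\le28C_0\,n/\sqrt{\mu k}\lesssim n/\sqrt{mk}.
\end{equation}
We call the components of the removed sets \emph{blocks}, and the components that
remain at the end \emph{remnants}. They partition $\Th$, and each has at most $m$
vertices.

For a cluster $R$ created when $X$ is removed from $Q$, let $\sigma_R$ be the set
of edges from $R$ to $Q\setminus X$. For $e\in\sigma_R$, let $\tau_e$ be its
endpoint in $R$. An edge between two different blocks or remnants belongs to
exactly one $\sigma_R$, namely that of the endpoint removed first. The clusters
are disjoint, so $\sum_R\D_R\le\D$. By \eqref{eq:cluster}, the sets $\sigma_R$
satisfy \eqref{eq:Lambda} with the constant $3k$.

We will merge some of these pieces, and drop from the segments the edges that no
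longer lie on the interface. This increases neither $\Lambda$ nor the number of
incident pairs. Note that $\sigma_R$ is incident only to the block containing $R$
and to pieces adjacent to $R$. In the counts below we use that a simple planar
graph with $v$ vertices has at most $3v$ edges, and at most $2v$ if it is
bipartite.

\emph{Step 2: pairs that involve a block.} There are $J$ pairs $(U,R)$ of a block
and a cluster with $R\subset U$. To count the pairs in which $R\not\subset U$ is
adjacent to $U$, color each block red or blue, independently and with equal
probabilities. Contract every red block, and every cluster in a blue block, to a
vertex. Each block contains a cluster, so there are at most $J$ such vertices. The
adjacencies between red and blue vertices form a bipartite minor of $G$, which has
at most $2J$ edges. Each pair to be counted appears as an edge with probability
$1/4$. Hence there are at most $8J$ of them.

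\emph{Step 3: pairs that involve a remnant.} The \emph{type} of a remnant is the
set of clusters adjacent to it. It is nonempty, since $G$ is connected and $n>m$.
Contracting all clusters and all remnants shows that the adjacencies between them
form a planar bipartite graph.

Suppose that $r$ remnants have types of size at least three, and that these sizes
add up to $I$. Then $3r\le I\le2(J+r)$, so $r\le2J$ and $I\le6J$.

There are at most $J$ types of size one. The types of size two are the edges of a
simple planar graph on the clusters, so there are at most $3J$ of them. Within
each of these types, we merge two groups of remnants whenever their union has at
most $m$ vertices. At the end, at most one group of each type has size at most
$m/2$. Thus there are at most $4J+2n/m$ groups, each incident to at most two
segments.

\emph{Step 4: the subdomains.} By \eqref{eq:J} and $k\le m$, the number of
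incident pairs is now at most
\[
J+8J+6J+2(4J+2n/m)=23J+4n/m\lesssim n/\sqrt{mk}.
\]
Finally, we merge any two pieces whose union has at most $m$ vertices, for as long
as this is possible. At most one of the resulting subdomains has size at most
$m/2$, so $N\le1+2n/m$.
\end{proof}

\begin{rem}
The construction uses shortest paths, planar separators, and a search through the
finitely many sets $E_\theta$. Each coarse function then costs one solve with a
local matrix that the preconditioner needs in any case. A disconnected subdomain
gives a block diagonal local matrix, with one block for each component.
\end{rem}

\begin{rem}
Suppose that the subdomains are enlarged so that each triangle lies in at most
$\nu$ of them, and that $V_0$ is kept. Then $\lambda_{\min}(T)$ does not decrease,
and the argument for \eqref{eq:ab} gives $\lambda_{\max}(T)\lesssim\nu$. So the
resulting overlapping method satisfies $\kappa(T)\lesssim\nu\eta k$, again with no
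assumption on $\alpha$.
\end{rem}

\section{Lower Bounds}
In this section $\Omega$ is the unit square. It is divided into $n_0\times n_0$
equal square cells, and each cell is cut into two triangles, so that $n=2n_0^2$.
The coarse space is now an arbitrary subspace of $V^h$, with no restriction on
supports. Part (ii) of the next theorem is a quantitative form of the familiar
observation that each inclusion crossing an interface needs a coarse function,
cf.\ \cite{GE,EMR}. In part (i) the partition may be chosen after the coefficient.

\begin{thm}\label{thm:lower}
There is an absolute constant $0<c_*\le1$ such that the following holds on this
mesh whenever $n\ge64m$.
\begin{enumerate}
\item[(i)] For every integer $1\le k\le m$ there is a coefficient with values in
$\{1,k^2\}$ such that $\kappa(T)\ge c_*k$ for every partition into subdomains with
at most $m$ triangles and every $V_0$ with $\dim V_0\le c_*n/\sqrt{mk}$.
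\item[(ii)] For every partition into subdomains with at most $m$ triangles and
every $\widehat\alpha\ge1$, there is a coefficient with values in
$\{1,\widehat\alpha\}$ such that $\kappa(T)\ge c_*\widehat\alpha$ for every $V_0$
with $\dim V_0\le c_*n/\sqrt m$.
\end{enumerate}
\end{thm}
\begin{proof}
We begin with two observations.

\emph{Test functions.} Let $\psi_1,\dots,\psi_J$ be piecewise constant functions,
supported on disjoint sets of triangles that have no edge on $\partial\Omega$.
Suppose that $\D(\psi_j)\le A$, and that $\psi_j=1$ on both sides of some edge
$e_j\in\Gamma$ with $W_{e_j}=W$. For piecewise constant functions only the penalty
term of \eqref{eq:a} is present. Hence $u=\sum_jc_j\psi_j$ satisfies
\[
a(u,u)=\eta\D(u)\le2\eta A\sum_jc_j^2,\qquad b(u,u)\ge2\eta W\sum_jc_j^2 .
\]
If $\dim V_0<J$, some such $u\ne0$ is $b$-orthogonal to $V_0$, and then
$b(u-u_0,u-u_0)\ge b(u,u)$ for all $u_0\in V_0$. By Lemma \ref{lem:omega},
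\begin{equation}\label{eq:test}
\dim V_0<J\quad\Longrightarrow\quad\kappa(T)\ge W/A .
\end{equation}

\emph{Cutting a grid.} Let $r\ge1$ and $M\ge2\sqrt r$. Suppose that edges are
removed from the $M\times M$ grid graph so that each component has at most $r$
vertices. A component with $t$ vertices that meets $t_1$ rows and $t_2$ columns
has at most $2t-t_1-t_2\le2t-2\sqrt t\le2t-2t/\sqrt r$ edges. The grid has
$2M^2-2M$ edges, so the number of removed edges is at least
\begin{equation}\label{eq:grid}
2M^2/\sqrt r-2M\ge M^2/\sqrt r .
\end{equation}

\emph{Proof of (i).} Since $\kappa(T)\ge1$, we may assume $k\ge18$. Let $\ell\ge3$
be the largest odd integer with $2\ell^2\le k$, so that $\ell^2\approx k$. Put
\[
M=\lfloor(n_0/\ell-1)/2\rfloor,\qquad r=m/(2\ell^2)\ge1 .
\]
From $n_0^2\ge32m\ge64\ell^2$ we get $M\ge n_0/(4\ell)\ge2\sqrt r$.

Place in $\Omega$ a square array of tiles of $\ell\times\ell$ cells, indexed by
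$\{0,\dots,2M\}^2$. The $M^2$ tiles with two odd indices are \emph{junctions}. A
tile between two consecutive junctions of a row or a column is a \emph{link}. The
junctions and the links are the vertices and the edges of an $M\times M$ grid
graph, and none of them touches $\partial\Omega$.

Each link contains a winding \emph{channel}. In a horizontal link, number the
columns of cells $1,\dots,\ell$. The channel consists of all cells of the even
columns, and of one cell in each odd column, alternately the bottom and the top
one. It is a chain of $L=(\ell^2+1)/2$ cells in which only consecutive cells share
a side. Its first and last cells are the only ones that share a side with a
junction. The channels of vertical links are obtained by rotation. Different
channels share no side. We set $\alpha=k^2$ on the junctions and the channels, and
$\alpha=1$ elsewhere.

Now let a partition be given. Call a link \emph{broken} unless its channel and its
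two junctions lie in a single subdomain. A junction has $2\ell^2$ triangles, so
removing the broken links leaves components with at most $r$ junctions. By
\eqref{eq:grid}, at least $M^2/\sqrt r\gtrsim n/\sqrt{mk}$ links are broken. As
the grid has bounded degree, we can select $J\gtrsim n/\sqrt{mk}$ of them so that
no end of one is equal or adjacent to an end of another.

The union of the channel and the two junctions of the $j$th selected link contains
two adjacent triangles from different subdomains. Their common edge $e_j$ has
$W_{e_j}=k^2$. Let $\psi_j=1$ on this union. On each of the at most six other
channels that leave the two junctions, let $\psi_j=1-i/L$ on the $i$th cell,
counted from the junction. Let $\psi_j=0$ elsewhere. The supports are disjoint by
the selection. Each of these other channels contributes $L\cdot k^2/L^2$ to
$\D(\psi_j)$. All other jumps occur on $O(\ell^2)$ edges next to the region where
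$\alpha=1$, and there $W_e\le2$. Hence
\[
\D(\psi_j)\lesssim k^2/L+\ell^2\lesssim k,
\]
and \eqref{eq:test} with $W=k^2$ proves (i).

\emph{Proof of (ii).} The cells that do not touch $\partial\Omega$ form a grid
with $M=n_0-2\ge2\sqrt m$. Remove a grid edge unless its two cells lie in a single
subdomain. By \eqref{eq:grid} with $r=m$, there are $\gtrsim n/\sqrt m$ removed
edges. For each of them, two of the four triangles in its cells share an edge of
$\Gamma$. We can therefore select $J\gtrsim n/\sqrt m$ edges $e_j\in\Gamma$ whose
pairs of triangles are disjoint, mutually nonadjacent, and away from
$\partial\Omega$. Let $\alpha=\widehat\alpha$ on these pairs and $\alpha=1$
elsewhere, and let $\psi_j$ be the characteristic function of the $j$th pair. Then
$\D(\psi_j)\le8$ and $W_{e_j}=\widehat\alpha$, and \eqref{eq:test} proves (ii).
\end{proof}

\begin{cor}\label{cor:sharp}
On this mesh, let $\kappa^*(m,q)$ be the supremum, over all positive coefficients
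that are constant on each triangle, of the infimum of $\kappa(T)$ over all
partitions into subdomains with at most $m$ triangles and all $V_0\subset V^h$
with $\dim V_0\le qn/m$. If $n\ge64m$ and $q\ge q_0$, then
\[
1+\frac m{q^2}\ \lesssim\ \kappa^*(m,q)\ \lesssim\ \eta\Big(1+\frac m{q^2}\Big).
\]
\end{cor}
\begin{proof}
The upper bound is Theorem \ref{thm:main}. For the lower bound, put
$k=\lfloor c_*^2m/q^2\rfloor\le m$. If $k\ge1$, then $qn/m\le c_*n/\sqrt{mk}$, and
Theorem \ref{thm:lower}(i) applies. If $k=0$, then $m/q^2\lesssim1\le\kappa(T)$.
\end{proof}

\section{Conclusions}
For the weighted interior penalty method with linear elements in two dimensions,
we have removed the dependence on $W_e$, and all assumptions on the geometry of
the scalar coefficient, from the nonoverlapping bound of \cite{MBRX}. With
subdomains of at most $(H/h)^2$ triangles, $q\ge q_0$ coarse functions per
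subdomain on average, and a fixed penalty, the best worst case condition number is
of order $1+(H/(qh))^2$ in the setting of Corollary \ref{cor:sharp}. When $q$ is
small compared with $H/h$, it can be attained only by subdomains that depend on
the coefficient.

Our bound is a worst case bound, and for small $W_e$ Corollary \ref{cor:fixed} can
be better. We have not optimized $q_0$ or the cost of the partitioning, which is
sequential as described, and we report no numerical experiments. Planarity is used
in Lemma \ref{lem:region} and in the count of incident pairs, so the three
dimensional case is not covered.

\end{document}
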